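# Undetectable Quantum Key Distribution without a Public Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two parties can expand a secret key over bosonic lines controlled by an adversary while hiding every signal they exchange, classical post-processing included. Light leaves each laboratory through a trusted noisy element, called a probe, and there is no public channel. Let the honest lines be pure-loss channels of any transmissivity $\eta>0$. Let the probes have transmissivity $\tau$ and idle photon number $0<N\le c\,\eta^6\tau^2$, where $c$ is a small absolute constant. With $n$ modes in each direction and $n$ large, our protocol at least doubles the key and gains $\Omega(\sqrt n)$ bits. It is covert and secure against arbitrary coherent attacks. We also prove that for $\eta<1$ no interactive protocol starting from a classical key gains more than $O(\sqrt n)$ bits, even with quantum memories. With noiseless probes, the gain vanishes as the error parameters do.

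## I. Introduction

Quantum key distribution (QKD) turns a short secret key into a longer one over a channel that an adversary controls [1]. It hides the value of the key, but not the fact that a key is being made. Covert communication hides the act of transmission. Over noisy channels it obeys a square-root law, by which $n$ channel uses carry on the order of $\sqrt n$ bits, and in general it consumes secret key [2–4]. Two parties who must stay hidden therefore need to replenish their key without being noticed.

Arrazola and Scarani posed this key regeneration problem [5]. In one of their models, the noise arises inside the laboratories, the adversary (Eve) controls everything outside, and the classical messages of QKD are also sent covertly. Their protocols consume more key than they produce, so they proposed regenerating it under computational assumptions. Information-theoretic expansion is possible over a fixed, known channel that favors the receiver [6, 7], but this gives up the adversarial channel of QKD. Two-way covert links over thermal-loss channels have also been studied [8].

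Tahmasbi and Bloch obtained covert key expansion against an adversary who acts on the channel [9, 10]. In [10] they showed that Alice needs a trusted probe, and they introduced *partial coordination*, which lowers the key spent on locating a signal to a constant. Their result has three limitations. It relies on an authenticated public channel whose random-looking traffic is deemed innocent. Its security proof covers attacks that act identically and independently on each symbol. It gives a positive throughput only for nearly noiseless lines. The first limitation is the most basic, because parties who wish to remain undetected may have no innocent traffic to use.

We remove all three limitations when the probes are sufficiently quiet. For pure-loss lines of any transmissivity $\eta$, and probes with $0<N\le c\,\eta^6\tau^2$, we construct a protocol that gains $\Omega(\sqrt n)$ secret bits (Theorem 3). Under any attack, Eve's entire view is close to her view of two idle laboratories. To our knowledge, this is the first information-theoretic solution of the key regeneration problem with adversarial lines and no public channel. The result is asymptotic, its constants are very small, and it does not cover noisier probes such as the one in the numerical example of [10].

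The main obstacle is that a covert classical message costs key, and at high loss it costs more key than it has bits. Our protocol therefore never conveys Bob's measurement data reliably. Bob adds the position of a detected photon to a code symbol and *echoes* the sum with one photon, which is usually lost. Adding an observation to a codeword is Maurer's idea [11], adapted to noisy two-way links in [12]. We show that the echo can be hidden for less key than it produces. The analysis also draws on entropically secure encryption [13], on testing fidelity to coherent states [14], and on the sampling argument of Bouman and Fehr [15].

Two converses complete the picture. Pre-shared entanglement raises covert throughput to the order of $\sqrt n\log n$ [16], and one might hope that interacting parties could create this advantage for themselves. Theorem 2 shows that over lossy lines they cannot, so our protocol has the optimal order in $n$. Theorem 1 shows that interaction does not remove the need for probe noise, and that from 3 dB of loss onward both laboratories need it.

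## II. Notation

Logarithms are natural. The length of a key is the logarithm of its alphabet size. Trace distance is half the trace norm, $\mathrm{unif}$ is a uniform law, and $h_b$ is the binary entropy.

For a measure $P$ and a probability law $Q$ on a countable set, let $\|P\|_Q^2=\sum P^2/Q$. This norm does not increase when the same stochastic map is applied to $P$ and $Q$. If $P$ is a probability law, then $\chi^2(P\|Q)=\|P\|_Q^2-1=\|P-Q\|_Q^2$.

We write $\Pi_\alpha=|\alpha\rangle\langle\alpha|$ for a coherent state of one or several modes. The density of independent centered circular complex Gaussians of variance $N$ is $g_N$. The thermal photon-number law is $\theta(j)=N^j/(1+N)^{j+1}$. For $0\le t\le 1+N$, the Gaussian channel $\mathcal G_{t,N}$ is defined by
$$\mathcal G_{t,N}(\Pi_x)=\int g_N(\alpha-\sqrt t\,x)\,\Pi_\alpha\,d\alpha .$$
Thus $\mathcal G_{t,0}$ is pure loss, and $\mathcal G_{t',N'}\circ\mathcal G_{t,N}=\mathcal G_{tt',\,t'N+N'}$. For the Fock input $|j\rangle$, the output is diagonal in the Fock basis and its photon number $J$ satisfies
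$$\mathbb E(1-u)^J=\frac1{1+uN}\Big(1-\frac{tu}{1+uN}\Big)^j,\qquad 0\le u\le1. \tag{1}$$

## III. Covert QKD Setup

Alice and Bob share a uniform secret key $R$ of length $k_0$, and no other correlation. They have trusted devices and a common time and phase reference. There are $2n$ time slots, $n$ for each direction, in an order that the protocol fixes in advance.

In each slot the sender feeds one mode into the sender's probe $\mathcal G_{\tau,N}$, where $0<\tau\le1$. Eve receives the output and then delivers a mode of her choice to the other party. As in [10], nobody has access to the environment of a probe. Nothing else leaves the laboratories.

All three parties may use arbitrary adaptive quantum operations and unlimited quantum memory. At the end, Alice and Bob output $S_A$ and $S_B$, each a key of length $k$ or the abort symbol $\perp$. In the *honest run*, Eve applies $\mathcal G_{\eta,0}$ to every mode and keeps the lost light. An *idle* party feeds vacuum into its probe in every slot.

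An $(\epsilon,\delta)$-protocol meets three requirements.

1. **Covertness.** For every strategy of Eve, her final state is within trace distance $\delta$ of the state she obtains when both parties are idle.
2. **Security.** For every strategy of Eve, the joint state of $S_A$, $S_B$ and her system is within trace distance $\epsilon$ of an ideal state. In an ideal state, each party outputs $S$ or $\perp$ according to its own flag, and $S$ is uniform and independent of the flags and Eve's system together.
3. **Robustness.** In the honest run, with probability at least $1-\epsilon$, neither party aborts.

Separate flags are needed because Eve can block the last transmission. The *gain* of the protocol is $k-k_0$. In the honest run,
$$\mathbb P(S_A=S_B\ne\perp)\ge1-2\epsilon, \tag{2}$$
and under every attack, for every fixed set $\mathcal L$ of key values,
$$\mathbb P(S_A\in\mathcal L)\le|\mathcal L|e^{-k}+\epsilon. \tag{3}$$

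## IV. Role of the Probes

The no-go theorem of [10] replaces Alice's single transmission, which is nearly vacuum, by the vacuum. This argument does not carry over to interactive protocols, where each emission depends on the light received so far. Monitoring a line can even suppress emission through the Zeno effect, as in counterfactual communication [17]. We instead let Eve cut the lines in superposition, in the spirit of interaction-free measurement [18]. In the next theorem only, the two probes may differ.

**Theorem 1.** *Consider any $(\epsilon,\delta)$-protocol.*

*(a) If both probes have $N=0$, then $e^{k_0-k}\ge1-3\epsilon-2\sqrt\delta$.*

*(b) If one probe has $N=0$, and $\eta\le1/2$, $\epsilon\le10^{-2}$, $\delta\le10^{-4}$, then $k-k_0\le3$.*

*Proof.* See Appendix A. ∎

When the probes are noisy, the gain obeys a square-root law.

**Theorem 2.** *Let $N>0$, $\eta<1$ and $3\epsilon+\delta<1$. There is a constant $C$, depending only on $\epsilon$ and $\delta$, such that for all sufficiently large $n$ every $(\epsilon,\delta)$-protocol satisfies*
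$$k-k_0\le\frac C\tau\sqrt{\frac{N(1+N)\,n}{1-\eta}}\;\log\Big(2+\frac1N\Big).$$

*Proof.* See Appendix B. ∎

## V. Protocol Description

We begin with the idea. Alice adds very weak pulses to a sparse random subset of a block of modes. Bob records the position $Y$ of a detected photon. Most detections are noise, but a small fraction come from the pulses, and then Alice holds a short list containing $Y$. Eve knows much less about $Y$, because a mode that gave Bob a photon rarely contains a second one.

Bob adds a code symbol $U$ to $Y$ and sends one photon at a position determined by the sum. To Eve this position is nearly uniform, so the photon is cheap to hide. When it arrives, Alice learns something about $U$. An error-correcting code combines these observations into a message, from which the new key is derived.

We now give the details. Assume $0<N\le10^{-16}\eta^6\tau^2$ and set
$$q=\Big\lceil\frac1{4\eta N}\Big\rceil,\qquad p=\frac{\eta^2\tau\sqrt N}{2000},\qquad m=\Big\lceil\frac{10^6}{\eta^2}\Big\rceil,\qquad \ell=\Big\lfloor\frac{\delta\sqrt{Nn}}{4\tau}\Big\rfloor .$$
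The protocol has $\ell$ rounds. Rates per round are measured against
$$G=0.4\,qp\sqrt N\,\eta^2\tau,\qquad\zeta=G/200.$$
Since $1/4\le q\eta N\le1/2$, we have
$$5\cdot10^{-5}\eta^3\tau^2\le G\le10^{-4}\eta^3\tau^2. \tag{4}$$

We say that Alice *sends* $x\in\mathbb C^q$ when she feeds $|x/\sqrt\tau\rangle$ into her probe. The output can then be regarded as a coherent state $|\alpha\rangle$, where $\alpha$ has density $g_N(\alpha-x)$ and is known to nobody.

In a **key round**, Alice draws a set $\mathcal X\subseteq\mathbb Z_q$ that contains each element independently with probability $p$. For $j\in\mathcal X$ she sends $x_j$ with $|x_j|^2=\sqrt N$ and an independent uniform phase. The other amplitudes are zero. Let $P_0$ be the resulting density of $\alpha$. Bob measures each mode with an on–off detector. If exactly one mode clicks, $Y$ is its index. Otherwise he draws $Y$ uniformly from $\mathbb Z_q$.

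**Test rounds** check that Bob receives $|\sqrt\eta\,\alpha\rangle$. The next lemma allows this even though $\alpha$ is unknown.

**Lemma 1.** *For every $\xi>0$ there is a finite set of test types $t\ne0$, each with a probability $\pi_t>0$, a law for $x$, a real number $c_t$ and a vector $a_t\in\mathbb C^q$, with two properties. Averaged over $t$, the vector $x$ is uniform on a polydisc centered at zero. The densities $P_t$ of $\alpha$ satisfy, in operator norm,*
$$\int\Big\|P_0(\alpha)\Pi_{\sqrt\eta\alpha}-\sum_{t\neq0}c_tP_t(\alpha)\Pi_{a_t}\Big\|\,d\alpha\le\xi. \tag{5}$$

*Proof.* See Appendix D. ∎

The constants $0<\gamma\le\xi\le1/10$ are chosen in Section VI and do not depend on $n$. Alice uses her $n$ slots first, and Bob then uses his. Each shared random choice below comes from a separate segment of $R$. All lists and codes are public.

1. **Placement.** Each party divides its modes into $\ell$ frames, and each frame into blocks. A block has $q$ modes for Alice and $qm$ modes for Bob. One block per frame is active, and all other modes are idle. As in [10], the sequence of active blocks is drawn from a short list, with one list for each party.

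2. **Forward transmission.** The parties draw independent shared types $T_1,\dots,T_\ell$. A round is a key round with probability $1-\gamma$ and a test of type $t$ with probability $\gamma\pi_t$. Alice sends the corresponding $x$ in her active block, using local randomness.

3. **Test.** In a test of type $t$, Bob measures $\Pi_{a_t}$ by displacing the block and checking for vacuum. He scores $c_t/(\gamma\pi_t)$ if he finds it, and he draws $Y_i$ uniformly in either case. All other outcomes and all key rounds score zero. If the total score is below $(1-2\xi)\ell$, he aborts and stays idle.

4. **Echo.** Let $\mathbb F$ be a field with $e^{\zeta\ell}\le|\mathbb F|\le2e^{\zeta\ell}$. Bob draws a uniform $M\in\mathbb F^{140}$ and appends the authentication tag $\kappa'+\sum_{i=1}^{140}M_i\kappa^i$, where $\kappa,\kappa'\in\mathbb F$ are shared [19]. He encodes the result into a codeword $U^\ell\in\mathbb Z_q^\ell$ and computes
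$$C_i=Y_i+U_i+V_i,$$
where the shared mask $V^\ell$ is drawn from a short list. His $i$th active block consists of $q$ groups of $m$ modes. He feeds a single photon into a uniformly random mode of group $C_i$.

5. **Decoding.** Alice records the set $\mathcal C_i$ of groups in which she detects light. She forms $O_i=\{c-j-V_i:c\in\mathcal C_i,\ j\in\mathcal X_i\}$ in key rounds and sets $O_i=\emptyset$ in test rounds. She decodes a message $\hat M$ and a tag from $O^\ell$, and aborts if the tag is wrong.

6. **Output.** The parties draw a shared $V'\in\mathbb F^{140}$ from a short list. Unless they have aborted, they output $S_A=\hat M+V'$ and $S_B=M+V'$.

## VI. Protocol Analysis

**Theorem 3.** *Let $\eta,\tau\in(0,1]$, $\delta\in(0,1)$ and $0<N\le10^{-16}\eta^6\tau^2$. There is $c'>0$ such that, for all sufficiently large $n$ and suitable lists and codes, Section V defines an $(e^{-c'\sqrt n},\delta)$-protocol with*
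$$k\ge2k_0,\qquad k\ge8\cdot10^{-6}\,\delta\,\eta^3\tau\sqrt{Nn}.$$

For fixed $\eta<1$, $\tau$ and $\delta$, Theorem 2 shows that this gain has the optimal order in $n$. Its dependence on $N$ is optimal up to a factor $\log(1/N)$.

We call a quantity *negligible* if it is at most $e^{-c\ell}$ for large $n$, where $c>0$ depends on neither $n$ nor the attack.

Let $W(y|\alpha)$ be the law of $Y$ when the key-round measurement is applied to $|\sqrt\eta\,\alpha\rangle$. Define
$$P_{YZ}(y,z)=\int P_0(\alpha)W(y|\alpha)\,|\langle z|\alpha\rangle|^2d\alpha,\qquad z\in\mathbb N^q .$$
Here $Z$ is the vector of photon counts of an imaginary *complete copy* of $|\alpha\rangle$. Set
$$\Gamma_A=\log\|P_{YZ}\|^2_{\mathrm{unif}\otimes\theta^q},\qquad \Gamma_B=\log\Big(1+\frac{\tau^2}{N(1+N)qm}\Big).$$
In the honest run, $U_i\mapsto O_i$ is a discrete memoryless channel. Let $I(U;O)$ be its mutual information for uniform input.

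**Lemma 2.** *We have $\Gamma_A\le0.102\,G$, $\Gamma_B\le0.08\,G$ and $I(U;O)\ge0.72\,G$.*

The proof is in Section VI C. Let $\bar P$ be the density of $\alpha$ averaged over all types, and put
$$\Omega(y,z)=\int\bar P(\alpha)\big(W(y|\alpha)+\xi\big)|\langle z|\alpha\rangle|^2d\alpha .$$
We choose $\xi$, then the tests, and then $\gamma$, so that
$$h_b(5\xi)+5\xi\log\tfrac1\xi\le\zeta,\qquad \|\Omega\|^2_{\mathrm{unif}\otimes\theta^q}\le e^{\Gamma_A+\zeta},\qquad H(T_1)\le\zeta. \tag{6}$$
The second condition can be met because key rounds contribute at most $(1+q\xi)e^{\Gamma_A/2}$ to the norm, and tests contribute $\gamma$ times a finite constant. That constant is finite because test amplitudes are bounded and $\int g_N(\alpha-x)^2/g_N(\alpha)\,d\alpha=e^{2|x|^2/N}$.

The segments of $R$ have the following lengths, up to rounding.

| Segment | Length divided by $\ell$ |
|---|---|
| Alice's placement | $\Gamma_A+2\zeta$ |
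| Bob's placement | $\Gamma_B+\zeta$ |
| Types | $2\zeta$ |
| Mask $V^\ell$ | $\Gamma_A+4\zeta$ |
| Authentication | $2\zeta$ |
| Mask $V'$ | $\zeta$ |

By (6), some $e^{3\zeta\ell/2}$ type sequences carry all but negligible probability. The types can therefore be sampled from their segment with negligible error, and we treat them as exactly independent.

Covertness and secrecy both rest on the following statement.

**Proposition 1.** *There is a list of masks $V^\ell$ for which the following holds under every attack. Let $E$ be Eve's system after the forward transmission, and let $\sigma_E$ be its subnormalized state on the event that Bob accepts. For every value of $U^\ell$, the state of $C^\ell E$ on that event is negligibly close to $\mathrm{unif}\otimes\sigma_E$.*

*Proof.* See Appendix D. ∎

### A. Covertness

Both $\bar P$ and $W$ are invariant under a phase rotation of any single mode. Alice's averaged active blocks are therefore independent and diagonal in the Fock basis. Summing $\Omega$ over $y$ and using (6), their divergence from the idle law satisfies
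$$\chi_A^2\le e^{\Gamma_A+\zeta}-1\le G.$$
By (4), $q\chi_A^2\le\tau^2/N$.

Suppose for now that $C^\ell$ is uniform, so that each of Bob's photons enters a uniform mode of its block. By (1), a single photon produces the law
$$\theta(j)\Big(1+\frac{\tau(j-N)}{N(1+N)}\Big),$$
whose divergence from $\theta$ is $\tau^2/(N(1+N))$. Averaging over $qm$ positions divides this by $qm$. Thus Bob's blocks have $\chi_B^2=e^{\Gamma_B}-1$, and $qm\chi_B^2\le\tau^2/N$.

For either party, let $w$ be the number of blocks in a frame. For large $n$,
$$\frac{\ell\chi^2}{w}\le\frac{2\ell^2\tau^2}{Nn}\le\frac{\delta^2}8 .$$
Lemma 3 in Appendix C then gives placement lists for which each party's $n$ modes are within trace distance
$$\tfrac12\big(e^{\delta^2/8}-1+e^{-\zeta\ell}\big)^{1/2}\le\delta/4$$
of the idle state.

Now fix any attack. By Proposition 1, we may replace $C^\ell$ by a fresh uniform sequence at negligible cost. If Bob accepts, his modes are then independent of $E$ and within $\delta/4$ of idle. If he aborts, they are exactly idle. So we may replace them by idle modes at cost $\delta/4$.

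The remaining state of $E$ is the image of Alice's averaged output under a channel. Replacing that output by idle modes costs another $\delta/4$. The total is below $\delta$ for large $n$.

### B. Security

If Bob aborts, Alice's decoded pair is independent of $\kappa'$, and she accepts with probability $1/|\mathbb F|$. If he accepts, her decoded pair depends on $(\kappa,\kappa')$ only through the transmitted tag, which is independent of $\kappa$. Accepting some $\hat M\neq M$ requires $\kappa$ to be a root of a nonzero polynomial of degree at most $140$. This has probability at most $140/|\mathbb F|$. Both probabilities are negligible.

It remains to prove secrecy when Bob accepts. Eve's final state is obtained from $C^\ell E$ by a channel that does not depend on $M$. By Proposition 1, for every value $\mu$ of $M$ it is negligibly close to one subnormalized state $\sigma'$.

Alice's flag $f\in\{0,1\}$ might still be correlated with $M$. The last mask removes this correlation. By Uhlmann's theorem, the operators describing Eve's system for message $\mu$ and flag $f$ are negligibly close to positive operators $\rho^{\mu,f}$ with $\rho^{\mu,0}+\rho^{\mu,1}=\sigma'$. In particular, $\rho^{\mu,f}\le\sigma'$.

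For each $f$, apply Lemma 4 of Appendix C to the operators $|\mathbb F|^{-140}\rho^{\mu,f}$, with a single value of $z$ and $\Omega=\mathrm{unif}$. It shows that $M+V'$ is negligibly close to uniform and independent of Eve's system and the flags.

### C. Throughput

*Proof of Lemma 2.* Consider one mode in a key round, with intensity $r=|\alpha_j|^2$. Given $r$, let $B$ and $Z$ be independent Poisson variables with means $\eta r$ and $r$. They are the photon counts of Bob's mode and of the imaginary copy. Let $P^0$ and $P^1$ be their joint laws without and with a pulse, and let $Q$ be the product of the marginals of $P^0$.

Without a pulse, $r$ is exponential with mean $N$, and
$$\frac{P^0(b,z)}{Q(b,z)}=\binom{b+z}b\frac{(1+\eta N)^{b+1}(1+N)^{z+1}}{(1+N+\eta N)^{b+z+1}}\le(1+N^2)\binom{b+z}b .$$
By Vandermonde's identity,
$$\mathbb E\binom{B+Z}B=\sum_i\mathbb E\binom Bi\binom Zi=\sum_i\binom{2i}i(\eta N^2)^i=(1-4\eta N^2)^{-1/2}.$$
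Hence $\|P^0\|_Q^2\le1+4N^2$, that is, $\|P^0-Q\|_Q\le2N$.

With a pulse, write $i=b+z$ and use
$$P^1(b,z)\le\frac{\eta^b\,\mathbb E r^i}{b!\,z!},\qquad Q(b,z)\ge\frac{\eta^bN^i}{(1+N)^{i+2}},\qquad\sum_{b+z=i}\frac1{(b!\,z!)^2}\le\frac{4^i}{(i!)^2}.$$
With $s=2\sqrt{(1+N)/N}$, these give
$$\|P^1\|_Q\le(1+N)\,\mathbb Ee^{sr}=\frac{1+N}{1-sN}\exp\Big(\frac{s\sqrt N}{1-sN}\Big)\le8 .$$
Since $2N\le p$, the mixture $(1-p)P^0+pP^1$ is within $2N+8p\le9p$ of $Q$ in this norm.

The $q$ modes are independent, and $Y$ is uniform under $Q^{\otimes q}$ by symmetry. Data processing yields
$$\Gamma_A\le81\,qp^2\le0.102\,G.$$
Also, by (4), $\Gamma_B\le\tau^2/(Nqm)\le4\cdot10^{-6}\eta^3\tau^2\le0.08\,G$.

For the mutual information, consider an honest key round. Let $p_1=\mathbb P(U\in O)$ and $p_0=\mathbb E|O|/q$. We use three estimates.

- A pulsed mode clicks at Bob's detector with probability at least $1-e^{-\eta\sqrt N/(1+\eta N)}\ge0.9\,\eta\sqrt N$.
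- Any other given mode clicks with probability at most $\eta(N+p\sqrt N)\le2\eta N$. So all the other modes stay dark with probability at least $1/2$.
- By (1), the mode carrying the echo clicks at Alice's detector with probability at least $0.9\,\eta\tau$.

If $Y\in\mathcal X$ and the echo clicks, then $U\in O$. Therefore
$$p_1\ge qp\cdot0.9\,\eta\sqrt N\cdot\tfrac12\cdot0.9\,\eta\tau\ge G.$$
Given $\mathcal X$, the mean of $|\mathcal C|$ is at most $\eta(qmN+\tau)\le2\eta qmN$. So $p_0\le2p\eta qmN$, and
$$\frac{2p_0}G\le\frac{10\,m\sqrt N}{\eta\tau}\le\frac{2\cdot10^7\sqrt N}{\eta^3\tau}\le0.2 .$$
Finally, apply $D(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ to the joint law of $(U,O)$ and the product of its marginals, with $f=\mathbf 1\{U\in O\}$. Including test rounds,
$$I(U;O)\ge(1-\gamma)\big(p_1-(e-1)p_0\big)\ge0.72\,G.\qquad∎$$

*End of the proof of Theorem 3.* In the honest run, the scores are independent and bounded, with mean at least $1-\xi$ by (5). Bob therefore aborts with negligible probability.

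The code needs $|\mathbb F|^{141}$ words, so its rate tends to $0.705\,G<I(U;O)$. Below capacity, a discrete memoryless channel has codes with exponentially small maximal error [20]. This proves robustness.

Adding the entries of the table, for large $n$,
$$k_0\le\ell(2\Gamma_A+\Gamma_B+12\zeta)+O(1)\le0.35\,G\ell,\qquad k\ge140\,\zeta\ell=0.7\,G\ell .$$
The stated bounds follow from (4) and the definition of $\ell$. ∎

**Remark 1.** The honest lines enter only through the mean score and $I(U;O)$. Both are continuous in the excess noise of the lines, and the inequalities we need are strict. Theorem 3 therefore also holds for thermal-loss lines whose known excess noise is below a positive threshold depending on $\eta$, $\tau$ and $N$.

**Remark 2.** Reverse reconciliation is set aside in [10] because probe noise correlates Bob's observations with Eve's. Here that correlation is the term $\|P^0-Q\|_Q^2\le4N^2$. It is paid for only in the $O(\sqrt n)$ active modes. We do not know whether expansion without a public channel remains possible when both the loss and $N$ are large.

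## Appendix A: Proof of Theorem 1

Eve prepares a qubit in the state $|+\rangle$. Controlled on $|0\rangle$, she swaps every mode leaving a noiseless probe with a fresh vacuum mode. She then applies the honest line in both branches.

If the parties are idle, each swap exchanges two vacua, and the qubit stays in $|+\rangle$. If they run the protocol, purify all operations and write the final state as $(|0\rangle\psi_0+|1\rangle\psi_1)/\sqrt2$. Eve finds her qubit in $|-\rangle$ with probability $\|\psi_0-\psi_1\|^2/4$, which is at most $\delta$ by covertness.

The honest run $\psi_1$ and the *cut run* $\psi_0$ are thus within trace distance $2\sqrt\delta$. By (2),
$$\mathbb P_{\rm cut}(S_A=S_B\neq\perp)\ge1-2\epsilon-2\sqrt\delta. \tag{7}$$

(a) In the cut run, $S_A$ and $S_B$ are independent given $R$. Let $f(r)$ be the most likely key value of $S_A$ given $R=r$. The left side of (7) is at most $\mathbb P_{\rm cut}(S_A=f(R))$. By (3), this is at most $e^{k_0-k}+\epsilon$.

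(b) Suppose that Bob's probe is the noiseless one. In the cut run Alice receives only vacuum. Since $1-\eta\ge\eta$, Eve can attenuate her share of Alice's light so that it has the same joint state with $(R,S_A)$ as Bob's share.

For each $r$, Bob's output is the outcome of a measurement $\{F_s^r\}_s$ on his share. Let $T_s$ project onto the part of the spectrum of $\sum_rF_s^r$ above $1/4$. Then
$$\sum_sT_s\le4e^{k_0}\mathbf 1,\qquad\big\|(F_s^r)^{1/2}(\mathbf 1-T_s)\big\|\le\tfrac12 .$$
Let $P_T$ be the probability that $S_A\ne\perp$ and Eve's share passes the test $T_{S_A}$. The first inequality and security give $P_T\le4e^{k_0-k}+\epsilon$. The second inequality, the triangle inequality and (7) give $\sqrt{0.96}\le\sqrt{P_T}+1/2$. Hence $4e^{k_0-k}\ge0.22$, and $k-k_0\le3$. ∎

## Appendix B: Proof of Theorem 2

We bound the number of emitted photons, express the probability of agreement through low-degree polynomials in Gaussian variables, and apply hypercontractivity. The last step follows the use of hypercontractivity for classical common randomness [21].

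Put $\nu=(1-3\epsilon-\delta)/7$ and consider the honest run. We use the standard decomposition [22] of each probe into the loss $\mathcal G_{\lambda,0}$, with $\lambda=\tau/(1+N)<1$, followed by the amplifier $\mathcal G_{1+N,N}$. Let $L_A$ and $L_B$ count the photons discarded by the two loss elements. Let $J$ count the photons that Eve collects from the lines. Measuring these counts does not affect the parties.

**Step 1: few photons are discarded.** Set
$$N_E=(1-\eta)N,\qquad u=\big(2nN_E(1+N_E)\big)^{-1/2},\qquad w=1+\frac{(1-\eta)\tau u}{(1-\lambda)(1+uN_E)} .$$
Consider one slot with input $|j\rangle$, and let $L_i$ and $J_i$ be its two counts. By (1),
$$\mathbb E\,w^{L_i}(1-u)^{J_i}=\frac1{1+uN_E}\Big((1-\lambda)w+\lambda-\frac{(1-\eta)\tau u}{1+uN_E}\Big)^j=\frac1{1+uN_E}.$$
By phase invariance, the same value holds for every input state, and hence conditionally on the past. So for any adaptive protocol,
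$$\mathbb E\big[w^{L_A+L_B}(1-u)^J(1+uN_E)^{2n}\big]=1. \tag{8}$$

For idle parties, $J$ has mean $2nN_E$ and variance $u^{-2}$. Let $a=\nu^{-1/2}$. By Chebyshev's inequality and covertness, $J\le2nN_E+a/u$ except with probability $\nu+\delta$.

On that event, and for $u\le1/2$, the bounds $\log(1-u)\ge-u-u^2$ and $\log(1+x)\ge x-x^2/2$ give
$$(1-u)^J(1+uN_E)^{2n}\ge e^{-1-2a}.$$
Markov's inequality applied to (8) now yields
$$\mathbb P(L_A+L_B>h)\le\delta+2\nu,\qquad h=\Big\lceil\frac{1+2a+\log(1/\nu)}{\log w}\Big\rceil. \tag{9}$$
Put $D=\lceil5h/(1-\lambda)\rceil$. For large $n$, and with $C'$ depending only on $\nu$,
$$D\le\frac{C'}\tau\sqrt{\frac{N(1+N)n}{1-\eta}} . \tag{10}$$

**Step 2: truncation.** Measuring the number of photons that enter the amplifiers would disturb the protocol. We truncate this number analytically instead.

Fix $R=r$ and dilate all operations to isometries. Insert $z_A^{\hat n}$ before each of Alice's amplifiers and $z_B^{\hat n}$ before each of Bob's, where $\hat n$ is the photon-number operator. Project the final vector onto $\{L_A\le h,\ L_B\le h\}$, and call the result $\Psi(z_A,z_B)$.

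Define $\varrho>1$ by $\lambda\varrho^2+(1-\lambda)/2=1$, so that $\log\varrho\ge(1-\lambda)/5$. For $|z|\le\varrho$, a loss element followed by $z^{\hat n}$ on its transmitted mode and $2^{-\hat n/2}$ on its discarded mode is a contraction. Therefore $\Psi$ is analytic on the open bidisc of radius $\varrho$ and is bounded there by $2^h$.

By Cauchy's estimate, the coefficient of $z_A^dz_B^{d'}$ has norm at most $2^h\varrho^{-d-d'}$. Let $\tilde\Psi$ be the sum of the coefficients with $d,d'\le D$. For large $n$,
$$\|\Psi(1,1)-\tilde\Psi\|\le2(2/e)^h(1-1/\varrho)^{-2}\le\sqrt\nu. \tag{11}$$

**Step 3: polynomials.** Let $\omega\ge0$ be an operator on $n$ modes, supported on states with at most $D$ photons. We claim that
$$\mathcal G_{1+N,N}^{\otimes n}(\omega)=\int g_N(\alpha)f_\omega(\alpha)\Pi_\alpha\,d\alpha,\qquad\|f_\omega\|_{L^4(g_N)}\le K\operatorname{tr}\omega, \tag{12}$$
where $K=(6+3/N)^D$ and $f_\omega$ is a real polynomial, possibly taking negative values.

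Let $b=1+1/N$. Let $H_{\mathbf i\mathbf j}$ be the orthonormal complex Hermite polynomials for $g_N$, indexed by pairs of multi-indices. Their generating function is
$$\frac{g_N(\alpha-\sqrt{1+N}\,x)}{g_N(\alpha)}=\sum_{\mathbf i,\mathbf j}\frac{b^{(|\mathbf i|+|\mathbf j|)/2}\,\bar x^{\mathbf i}x^{\mathbf j}}{\sqrt{\mathbf i!\,\mathbf j!}}H_{\mathbf i\mathbf j}(\alpha).$$
Derivatives of $e^{|x|^2}\Pi_x$ at $x=0$ span the operators with bounded photon number. The representation in (12) therefore holds for all such operators, with $f_\omega$ obtained by replacing $\bar x^{\mathbf i}x^{\mathbf j}$ by $\operatorname{tr}(\omega\,\hat a^{\dagger\mathbf i}\hat a^{\mathbf j})$.

This polynomial has degree at most $2D$. The Cauchy–Schwarz inequality for the moments gives
$$\|f_\omega\|_2\le\sum_{\mathbf i}\frac{b^{|\mathbf i|}}{\mathbf i!}\operatorname{tr}(\omega\,\hat a^{\dagger\mathbf i}\hat a^{\mathbf i})=\operatorname{tr}\big(\omega(1+b)^{\hat n}\big)\le(2+1/N)^D\operatorname{tr}\omega .$$
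Gaussian hypercontractivity states that a polynomial of degree $d$, in any number of variables, satisfies $\|f\|_4\le3^{d/2}\|f\|_2$ [23]. This proves (12).

**Step 4: separating the laboratories.** Run Alice's strategy alone, with key $r$, on the incoming coherent states $|\sqrt\eta\,\beta\rangle$, where $\beta\in\mathbb C^n$. Let $\omega_s(\beta)$ be the subnormalized state of the modes entering her amplifiers on the event $\{S_A=s,\ L_A\le h\}$, compressed to at most $D$ photons.

Write $A_s(\beta)=\operatorname{tr}\omega_s(\beta)$ and $f_s(\alpha|\beta)=f_{\omega_s(\beta)}(\alpha)$. Define $B_s(\alpha)$ and $f'_s(\beta|\alpha)$ in the same way for Bob. Then $\sum_sA_s\le1$ and $\sum_sB_s\le1$ pointwise.

Let $\tilde P(s)$ be the squared norm of the component of $\tilde\Psi$ with $S_A=S_B=s$. For independent $\alpha,\beta\sim g_N$,
$$\tilde P(s)=\mathbb E\big[f_s(\alpha|\beta)f'_s(\beta|\alpha)\big]. \tag{13}$$
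To see this, expand $|\tilde\Psi\rangle\langle\tilde\Psi|$ in the Fock basis at every amplifier input. The sum is finite. In each term, the sender's mode is contracted with $\langle j|\cdot|j'\rangle$, and the receiver is given the fixed operator $\mathcal G_{\eta,0}\circ\mathcal G_{1+N,N}(|j\rangle\langle j'|)$. Each term thus factors between the two laboratories. Substituting the representation of Step 3 for these fixed operators and summing gives (13).

Put $\hat f=f_s/A_s$ and $\hat f'=f'_s/B_s$, with $0/0=0$. Put also $\bar A_s=\mathbb EA_s$ and $\bar B_s=\mathbb EB_s$. By (12) and $B_s\le1$, for every $\beta$,
$$\mathbb E_\alpha[B_s\hat f^2]\le K^2\bar B_s^{1/2}.$$
The symmetric bound holds for $\hat f'$. Hence
$$\tilde P(s)\le\big(\mathbb E[A_sB_s\hat f^2]\;\mathbb E[A_sB_s\hat f'^2]\big)^{1/2}\le K^2(\bar A_s\bar B_s)^{3/4}. \tag{14}$$

**Step 5: counting keys.** Let $t=K^4/\nu^2$, and let $\mathcal L_r$ be the set of key values with $(\bar A_s\bar B_s)^{1/2}>1/t$. Since $\sum_s(\bar A_s\bar B_s)^{1/2}\le1$, we have $|\mathcal L_r|\le t$. By (14), the key values outside $\mathcal L_r$ have total weight at most $K^2t^{-1/2}=\nu$ under $\tilde P$.

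By (9) and (11), the parties therefore agree on a key outside $\mathcal L_R$ with probability at most $\delta+6\nu$. Applying (2), and (3) to $\bigcup_r\mathcal L_r$, gives
$$1-2\epsilon\le\delta+6\nu+te^{k_0-k}+\epsilon.$$
Thus $te^{k_0-k}\ge\nu$, or
$$k-k_0\le4D\log(6+3/N)+3\log(1/\nu).$$
The theorem follows from (10). ∎

## Appendix C: Two Randomization Results

The first lemma is a second-moment form of the resolvability step of [10].

**Lemma 3.** *Consider $\ell$ frames of $w$ blocks each, with idle block law $Q$. For $v\in\{1,\dots,w\}^\ell$, let $P_v$ be the product law in which block $v_i$ of frame $i$ has law $P$ and the other blocks are idle. Put $\chi^2=\chi^2(P\|Q)$. For every integer $H\ge1$ there is a list of $H$ vectors $v$ such that the average of the $P_v$ is within total variation distance*
$$\tfrac12\Big(e^{\ell\chi^2/w}-1+\frac{(1+\chi^2)^\ell}H\Big)^{1/2}$$
*of the idle law.*

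*Proof.* In the norm of the idle law, $P_v$ and $P_{v'}$ have inner product $(1+\chi^2)^{|\{i:v_i=v_i'\}|}$. For independent uniform $v$ and $v'$, its mean is $(1+\chi^2/w)^\ell$. For a random list, the expected $\chi^2$ divergence of the average is therefore at most the expression in parentheses. Some list does at least as well, and the Cauchy–Schwarz inequality finishes the proof. ∎

The second lemma is small-bias masking with quantum side information [13], in the form we need. A single list works for all attacks.

**Lemma 4.** *For every finite abelian group $\mathbb G$ and integer $H\ge1$ there are $v_1,\dots,v_H\in\mathbb G$ with the following property. Let $Q$ be a probability law, $\Omega$ a measure, and $\lambda_z$ quantum states. If $0\le\rho^y\le\sum_z\Omega(y,z)\lambda_z$ for all $y\in\mathbb G$, then*
$$\sum_{c\in\mathbb G}\Big\|\frac1H\sum_{j=1}^H\rho^{c-v_j}-\frac1{|\mathbb G|}\sum_y\rho^y\Big\|_1\le2\|\Omega\|_{\mathrm{unif}\otimes Q}\sqrt{\frac{\log(4|\mathbb G|)}H}.$$

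*Proof.* By Hoeffding's inequality and a union bound, there is a list on which every nontrivial character has average of modulus at most $\beta=2\sqrt{\log(4|\mathbb G|)/H}$.

By approximation, we may assume that the quantum system is finite dimensional. Let $\sigma=\sum_zQ(z)\lambda_z$, and restrict to its support. The Hilbert norm $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$ dominates the trace norm and is monotone on positive operators.

The operators $F_z=Q(z)\sigma^{-1/2}\lambda_z\sigma^{-1/2}$ form a measurement. For a real function $f$, put $X=\sum_zf(z)F_z$. Then $X^2\le\sum_zf(z)^2F_z$, and so
$$\Big\|\sum_zf(z)Q(z)\lambda_z\Big\|_\sigma^2=\operatorname{tr}(\sigma^{1/2}X\sigma^{1/2}X)\le\operatorname{tr}(\sigma X^2)\le\mathbb E_Qf^2 .$$
Taking $f(z)=|\mathbb G|\Omega(y,z)/Q(z)$ shows that the function $y\mapsto|\mathbb G|\rho^y$ has mean squared $\sigma$-norm at most $\|\Omega\|_{\mathrm{unif}\otimes Q}^2$.

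Averaging over the list multiplies each nonconstant Fourier coefficient of this function by a number of modulus at most $\beta$. Parseval's identity and the Cauchy–Schwarz inequality give the claim. ∎

## Appendix D: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The map $\alpha\mapsto\Pi_{\sqrt\eta\alpha}$ is bounded and norm continuous. Partitioning a large ball into small sets, we can approximate $P_0(\alpha)\Pi_{\sqrt\eta\alpha}$, in the norm of (5), by a finite sum $\sum_j\phi_j(\alpha)\Pi_{a_j}$ with real integrable $\phi_j$.

Wiener's theorem states that the translates of an integrable function whose Fourier transform never vanishes span a dense subspace of $L^1$ [24]. Each $\phi_j$ can therefore be approximated by a finite real combination of translates $g_N(\alpha-x)$.

Choose a centered polydisc whose interior contains all these points $x$, and partition it into finitely many small cells of positive volume. Translation is continuous in $L^1$, so each translate may be replaced by its average over the cell containing $x$.

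A test type is a pair consisting of a cell and an index $j$. The cell is drawn in proportion to its volume, the index is uniform, and Alice draws $x$ uniformly from the cell. Making each of the three approximations accurate to $\xi/3$ proves (5). ∎

*Proof of Proposition 1.* The placement, the idle modes and Eve's attack together form one channel from Alice's $\ell$ active blocks to Bob's $\ell$ blocks and $E$. Let $\rho(\alpha^\ell)$ be its output on $\Pi_{\alpha^\ell}$, and let $\Lambda$ be its marginal channel to $E$.

The $\alpha_i$ are independent with density $\bar P$. Given $\alpha^\ell$, the types are independent, and the state $\rho(\alpha^\ell)$ does not depend on them.

**Step 1: the test certifies most blocks.** Imagine that in each key round Bob measures $\Pi_{\sqrt\eta\alpha_i}$ instead of counting photons. Call a round *good* if it is a key round and this measurement succeeds. Define
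$$\Delta_i=(\text{score of round }i)-\frac{\mathbf 1\{i\text{ is good}\}}{1-\gamma},$$
and choose a constant $K\ge1$ with $|\Delta_i|\le K$.

Averaged over the type given $\alpha_i=\alpha$, the observable for $\Delta_i$ is
$$X(\alpha)=\frac{\sum_{t\ne0}c_tP_t(\alpha)\Pi_{a_t}-P_0(\alpha)\Pi_{\sqrt\eta\alpha}}{\bar P(\alpha)}.$$
By (5), $\mathbb E\|X(\alpha)\|\le\xi$. For $0<s\le1/K$, the averaged observable for $e^{s\Delta_i}$ is positive and has norm at most $1+s\|X(\alpha_i)\|+s^2K^2$.

The observable for $e^{s\sum_i\Delta_i}$ is the tensor product of these operators. Bounding it by its norm and then averaging over $\alpha^\ell$ gives, for every attack,
$$\mathbb Ee^{s\sum_i\Delta_i}\le(1+s\xi+s^2K^2)^\ell .$$
With $s=\xi/(2K^2)$, we obtain $\mathbb P(\sum_i\Delta_i\ge2\xi\ell)\le e^{-\ell\xi^2/(4K^2)}$. Outside this event, acceptance implies that at least $(1-\gamma)(1-4\xi)\ell\ge(1-5\xi)\ell$ rounds are good.

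**Step 2: domination by a product measure.** Fix $\alpha^\ell$ and the types. Let $A$ be the projector on the test blocks that describes acceptance.

Consider the sets $\mathcal B$ of at most $5\xi\ell$ rounds that contain all the test rounds. There are at most $e^{\ell h_b(5\xi)}$ of them. Let $F_{\mathcal B}$ be the projector on the key blocks for the event that the good rounds are exactly those outside $\mathcal B$, and let $F=\sum_{\mathcal B}F_{\mathcal B}$.

Gentle measurement gives
$$\|A\rho A-FA\rho AF\|_1\le2\sqrt{\operatorname{tr}\big((\mathbf 1-F)A\rho\big)}.$$
By Step 1, the average of the right side is negligible. We may therefore apply Bob's real key-round measurements to $FA\rho AF$. Moreover, by the operator Cauchy–Schwarz inequality,
$$FA\rho AF\le e^{\ell h_b(5\xi)}\sum_{\mathcal B}F_{\mathcal B}A\rho AF_{\mathcal B}.$$

In the term indexed by $\mathcal B$, each block $i\notin\mathcal B$ is in the pure state $|\sqrt\eta\,\alpha_i\rangle$. The operator left on $E$ by the outcome $y^\ell$ is consequently at most
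$$\prod_{i\notin\mathcal B}W(y_i|\alpha_i)\;\Lambda(\Pi_{\alpha^\ell}).$$
Expanding the product on the right below shows that
$$\sum_{\mathcal B}\prod_{i\notin\mathcal B}W(y_i|\alpha_i)\le\xi^{-5\xi\ell}\prod_{i=1}^\ell\big(W(y_i|\alpha_i)+\xi\big).$$

This bound does not depend on the types, so we can average it over $\alpha^\ell\sim\bar P^{\otimes\ell}$. By phase invariance,
$$\int\bar P(\alpha)\big(W(y|\alpha)+\xi\big)\Pi_\alpha\,d\alpha=\sum_z\Omega(y,z)|z\rangle\langle z| .$$
Using (6), the accepted state of $Y^\ell E$ is thus negligibly close to one whose components satisfy
$$0\le\rho^{y^\ell}\le e^{\zeta\ell}\sum_{z^\ell}\Omega^{\otimes\ell}(y^\ell,z^\ell)\,\Lambda\big(|z^\ell\rangle\langle z^\ell|\big).$$

**Step 3: masking.** By (6), the measure $e^{\zeta\ell}\Omega^{\otimes\ell}$ has squared norm at most $e^{\ell(\Gamma_A+3\zeta)}$. Apply Lemma 4 with $\mathbb G=\mathbb Z_q^\ell$ and $H=\lceil e^{\ell(\Gamma_A+4\zeta)}\rceil$.

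It shows that $Y^\ell+V^\ell$ is uniform and independent of $E$, up to an error $O(\sqrt\ell\,e^{-\zeta\ell/2})$. Adding a fixed codeword $U^\ell$ only permutes its values. ∎
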